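# The Page Curve for Every Eigenstate of Quadratic Hamiltonians with Smooth Independent or Invariant Couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bianchi, Hackl and Kieburg computed the average entanglement entropy of a Haar random fermionic Gaussian state. For a fraction $f\le 1/2$ of $N$ modes, its leading term is $N\bar s(f)$ with $\bar s(f)=(\log 2-1)f-(1-f)\log(1-f)$. We prove that this curve holds simultaneously for all $2^N$ eigenstates and all subsets of modes, in two classes of random quadratic Majorana Hamiltonians. If the couplings are independent, identically distributed and centered, with finite variance and a density of finite Fisher information, the expected largest deviation from the curve is $o(N)$. If the couplings are $\mathrm O(2N)$ invariant with simple one-particle spectrum, the largest deviation is $O(\sqrt N)$ with high probability. In the invariant case we also find the sharp constant for a given subsystem of limiting fraction $f\in(0,1/2]$. The most and least entangled eigenstates deviate by $\pm(\mathcal P(\xi_f)+o(1))\sqrt N$, where $\mathcal P(\xi_f)$ is the ground state energy of an explicit mixed $p$-spin glass.

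---

*Introduction.*—Random states provide the standard benchmark for the entanglement of highly excited eigenstates. For interacting systems the benchmark is Page's average over the whole Hilbert space [1]. Eigenstates of free fermions are Gaussian and follow a different curve, which was first obtained for number-conserving random Hamiltonians [2,3] and then observed numerically in many other quadratic models [4].

Bianchi, Hackl and Kieburg [5] derived the exact average over Haar random Gaussian states, together with the limiting variance. They noted that their formula also gives the average over the eigenstates of an $\mathrm O(2N)$-invariant random Hamiltonian, and asked how far its leading term is universal. Later work supplied the exact variance [6], extensions to fixed particle number [7], other symmetry classes [8] and mixed states [9], concentration bounds for a Haar random state [10], and ground state asymptotics for random one-body Hamiltonians [11].

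These results describe an average or a single state, and leave room for exceptional eigenstates. For one-body observables of chaotic quadratic Hamiltonians, exponentially many exceptional eigenstates do exist [12]. In this letter we show that the entanglement entropy has no such exceptions at leading order, even without rotational invariance, when the couplings are independent with a sufficiently smooth density (Theorem 1). For invariant couplings we determine how far the extreme eigenstates lie from the curve (Theorem 2). To our knowledge, both results are new.

*The Page curve.*—We first fix the notation and recall the result of [5]. A system of $N\ge2$ modes has $d=2N$ Majorana operators $\hat\chi_\mu$, two for each mode. A pure Gaussian state is specified by a real antisymmetric $d\times d$ matrix $J$ with $J^2=-1$. We work with the Hermitian matrix $\Gamma=\mathrm iJ$, which satisfies $\Gamma^2=1$ and $\operatorname{tr}\Gamma=0$. We write $\|\cdot\|_p$ for the Schatten norms and $\varphi=\operatorname{tr}/d$.

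A subsystem is a set $A$ of $N_A$ modes. Complementary subsystems have equal entropy, so we always take $1\le N_A\le N/2$, and we set $f=f_A=N_A/N$. Let $P$ be the projector onto the $2N_A$ Majorana coordinates of $A$. The corresponding block $\Gamma_A$ has eigenvalues $\pm x_1,\dots,\pm x_{N_A}$, and the entanglement entropy is

$$
S_A=\sum_{i=1}^{N_A}s(x_i),\qquad s(x)=\log2-\tfrac{1+x}2\log(1+x)-\tfrac{1-x}2\log(1-x).
$$

The exact formula of [5] for the Haar average gives, uniformly in $f\le1/2$,

$$
\langle S_A\rangle_{\rm G}=N\bar s(f)+\tfrac f2+\tfrac14\log(1-f)+O(1/N),\qquad \bar s(f)=(\log2-1)f-(1-f)\log(1-f).\tag{1}
$$

Now let $\hat H=\mathrm i\sum_{\mu,\nu}h_{\mu\nu}\hat\chi_\mu\hat\chi_\nu$ with $h$ real and antisymmetric. Its normal form is

$$
h=O\Lambda O^\intercal,\qquad \Lambda=\bigoplus_{i=1}^N\omega_iJ_1,\qquad J_1=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad O\in \mathrm O(d).
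$$

We assume that the spectrum of $h$ is almost surely simple, so that $0<\omega_1<\dots<\omega_N$. By the *eigenstates* we mean the Fock states of the normal modes,

$$
\Gamma_\tau=\mathrm i\,O\Big(\bigoplus_i\tau_iJ_1\Big)O^\intercal,\qquad \tau\in\{\pm1\}^N ,
$$

and we denote their entropies by $S_A(\tau)$. When $h$ has a density, the spectra of $h$ and $\hat H$ are almost surely simple, so there are no other eigenstates.

**Theorem 1.** *Let $h_{\mu\nu}=y_{\mu\nu}/\sqrt d$ for $\mu<\nu$. Suppose the $y_{\mu\nu}$ are independent with a common density $\rho$, not depending on $N$, of mean zero, variance one and finite Fisher information $I=4\int|(\sqrt\rho\,)'|^2$. Then*

$$
\lim_{N\to\infty}\ \mathbb E\,\max_{\tau}\,\max_A\Big|\frac{S_A(\tau)}N-\bar s(f_A)\Big|=0 .\tag{2}
$$

Examples include the Gaussian, Laplace and logistic laws, Student laws of finite variance, and any centered law of finite variance convolved with an arbitrarily narrow fixed Gaussian.

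To state the second result, let $r=f/(1-f)$ and

$$
\xi_f(q)=\sum_{k\ge1}\frac{(2k+1-4fk)^2}{4k(4k^2-1)^2}\,(rq)^{2k}.\tag{3}
$$

At $q=1$ this is the series for the limiting variance found in [5], with sum $\frac12(f+f^2+\log(1-f))$. For a series $\xi(q)=\sum_{p\ge2}c_p^2q^p$ with $\xi(1)<\infty$, let $(G_\tau)$ be the centered Gaussian field on $\{\pm1\}^N$ with covariance $\xi(\tau\cdot\tau'/N)$, and put

$$
\mathcal P(\xi)=\lim_{N\to\infty}N^{-1/2}\,\mathbb E\max_\tau G_\tau .
$$

For polynomial $\xi$, the limit is given by the Parisi formula of Auffinger and Chen [13]:

$$
\mathcal P(\xi)=\inf_\alpha\Big\{u_\alpha(0,0)-\frac12\int_0^1t\,\xi''(t)\,\alpha(t)\,dt\Big\}.
$$

Here $\alpha$ ranges over nonnegative nondecreasing step functions on $[0,1)$, and $u_\alpha$ solves $\partial_tu=-\frac12\xi''(t)\big(\partial_x^2u+\alpha(t)(\partial_xu)^2\big)$ with $u(1,x)=|x|$. Adding a centered Gaussian field of variance $v$ changes $N^{-1/2}\mathbb E\max G$ by at most $\sqrt{2v\log2}$. Hence $\mathcal P(\xi_f)$ exists, and it is the limit of the Parisi values of the truncations of (3).

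**Theorem 2.** *Suppose the law of $h$ is invariant under conjugation by $\mathrm O(2N)$ and its spectrum is almost surely simple.*

*(i) With probability at least $1-2e^{-N/2}$, we have $|S_A(\tau)-\langle S_A\rangle_{\rm G}|\le3\sqrt N$ for all $\tau$ and all $A$.*

*(ii) If $A=A(N)$ is deterministic and $f_A\to f\in(0,1/2]$, then, in probability,*

$$
\frac{\max_\tau S_A(\tau)-N\bar s(f_A)}{\sqrt N}\to\mathcal P(\xi_f),\qquad
\frac{\min_\tau S_A(\tau)-N\bar s(f_A)}{\sqrt N}\to-\mathcal P(\xi_f).\tag{4}
$$

The next two sections provide tools common to both theorems. We then prove Theorem 1 in two steps, and finally Theorem 2.

*Entropy of a single state.*—The function $\bar s$ can be extracted before any average is taken. Define

$$
b=b_A=(1+r)P-r,\qquad T_k=\operatorname{tr}\,(b\Gamma)^{2k},\qquad \gamma_k=\frac{2k+1-4fk}{4k(4k^2-1)} .
$$

The symmetric matrix $b$ has eigenvalues $1$ and $-r$, with $\varphi(b)=0$ and $\varphi(b^2)=r$. We have $|T_k|\le2N$ and $0<\gamma_k\le1/(4k(2k-1))$.

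**Proposition 3.** *Every pure Gaussian state satisfies*

$$
S_A=N\bar s(f)-\sum_{k\ge1}\gamma_kT_k .\tag{5}
$$

The proof combines the algebra of two projections [14] with a Chebyshev expansion, a device familiar from the study of linear eigenvalue statistics [15].

*Proof.* Let $\lambda_\pm$ be the roots of $\lambda^2-(1+r)x\lambda+r$, and let $t_p(x)=\lambda_+^p+\lambda_-^p$. This is a polynomial of degree $p$, and

$$
t_0=2,\qquad t_p(-x)=(-1)^pt_p(x),\qquad xt_p=(1-f)t_{p+1}+ft_{p-1}.
$$

For $|x|<1$ the roots lie in the closed unit disc and differ from $\pm1$. Since $(1-\lambda_+)(1-\lambda_-)=(1-x)/(1-f)$, we have $\log(1-x)=\log(1-f)-\sum_{p\ge1}t_p/p$. Using this at $\pm x$ gives

$$
\begin{aligned}
s(x)&=\log\frac2{1-f}+\sum_{p\ \rm even}\frac{t_p}p-x\sum_{p\ \rm odd}\frac{t_p}p\\
&=\log\frac2{1-f}-2f-2\sum_{k\ge1}\gamma_kt_{2k}(x),
\end{aligned}\tag{6}
$$

because $2\gamma_k=\frac{1-f}{2k-1}+\frac f{2k+1}-\frac1{2k}$. The last series converges uniformly, so the second line holds on $[-1,1]$.

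Summing the partial fractions gives $2\sum_k\gamma_k=\log2-f$. At $x=1$ we have $s=0$ and $t_{2k}=1+r^{2k}$, so (6) yields

$$
2\sum_k\gamma_kr^{2k}=-f-\log(1-f).\tag{7}
$$

For small $z$, write $1-zb\Gamma=(1+zr\Gamma)-z(1+r)P\Gamma$. We have $\det(1+zr\Gamma)=(1-z^2r^2)^N$ and $\Gamma(1+zr\Gamma)^{-1}=(\Gamma-zr)/(1-z^2r^2)$. Therefore

$$
\det(1-zb\Gamma)=(1-z^2r^2)^{N-2N_A}\det\big(1-z(1+r)\Gamma_A+rz^2\big).
$$

Comparing the coefficients of $z^{2k}$ in the logarithms, we get

$$
T_k=2(N-2N_A)r^{2k}+2\sum_it_{2k}(x_i).\tag{8}
$$

Sum (6) over the $x_i$ and insert (7) and (8). The constant term is

$$
Nf\Big(\log\frac2{1-f}-2f\Big)-N(1-2f)\big(f+\log(1-f)\big)=N\bar s(f).\qquad\blacksquare
$$

We also need two continuity estimates. Let $s_K(x)=\log2-\sum_{k\le K}\frac{x^{2k}}{2k(2k-1)}$ be the Taylor polynomial of $s$. For an even function $g$, set $\|g\|_*=\sup_{|x|<1}\sqrt{1-x^2}\,|g'(x)|$. Then $\|s_K\|_*\le\|s\|_*=\sup_u u/\cosh u\le1$. The Cauchy–Schwarz inequality and $\sum_{k>K}(2k-1)^{-2}\le1/(4K)$ give

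$$
\|s_{K'}-s_K\|_*\le\|s-s_K\|_*\le\frac1{2\sqrt K}\qquad(K'>K).\tag{9}
$$

**Lemma 4.** *(i) Let $g$ be $s$ or $s-s_K$, and let $X$ be real and antisymmetric. Along the curve $e^{tX}\Gamma e^{-tX}$, the function $\sum_ig(x_i)$ is Lipschitz in $t$ with constant $\sqrt{N_A}\,\|g\|_*\|X\|_2$.*

*(ii) If $\tau$ and $\tau'$ differ in $m$ places, then $|S_A(\tau)-S_A(\tau')|\le N^{3/4}m^{1/4}$.*

*Proof.* (i) By (9) it suffices to treat even polynomials $g$ and pass to the limit. Let $B=g'(\Gamma_A)$, extended by zero outside $A$. The derivative along the curve is $\frac12\operatorname{tr}(X[\Gamma,B])$. Since $B$ commutes with $\Gamma_A$, only the off-diagonal blocks of $[\Gamma,B]$ remain. Using $\Gamma^2=1$, we obtain

$$
\|[\Gamma,B]\|_2^2=2\operatorname{tr}\big(B^2(1-\Gamma_A^2)\big)\le4N_A\|g\|_*^2 .
$$

(ii) Since $s$ is even and $\int_0^1s'^2=\pi^2/12<1$, we have $|s(x)-s(y)|\le|x-y|^{1/2}$. Also $\|\Gamma_\tau-\Gamma_{\tau'}\|_2^2=8m$. The Hoffman–Wielandt and Hölder inequalities bound the change of entropy by $\frac12(2N_A)^{3/4}(8m)^{1/4}$. $\blacksquare$

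*Haar averages.*—We give matrix groups the bi-invariant metric induced by $\|\cdot\|_2$. The Ricci curvature of $\mathrm{SO}(d)$ is $(d-2)/4$. That of $\mathrm{SU}(m)$, realized by real $2m\times2m$ matrices, is $m/4$ [16]. On a product of such groups with curvature at least $\kappa>0$, Bakry–Émery theory [17] gives the following for the Haar measure and any $L$-Lipschitz function $F$:

$$
\operatorname{Ent}(\psi^2)\le\frac2\kappa\int|\nabla\psi|^2,\qquad
\big\langle e^{\lambda(F-\langle F\rangle)}\big\rangle\le e^{\lambda^2L^2/(2\kappa)},\qquad
|\nabla e^{t\Delta}F|\le Le^{-\kappa t}.\tag{10}
$$

Here $\langle\cdot\rangle$ is the Haar average, $\operatorname{Ent}(u)=\langle u\log(u/\langle u\rangle)\rangle$, and $\Delta$ is the Laplacian.

Suppose a probability measure $\mu$ has relative entropy $\mathcal D$ with respect to Haar measure, and $F_1,\dots,F_M$ are $L$-Lipschitz. The entropy inequality $\lambda\mathbb E_\mu Y\le\mathcal D+\log\langle e^{\lambda Y}\rangle$, combined with (10) and optimized over $\lambda$, gives

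$$
\mathbb E_\mu\max_{a\le M}|F_a-\langle F_a\rangle|\le L\sqrt{2(\mathcal D+\log2M)/\kappa}.\tag{11}
$$

For the rest of this section, $O$ is Haar distributed on $\mathrm{SO}(d)$ and $\partial_XF(O)=\frac d{dt}F(e^{tX}O)|_{t=0}$. A *fixed letter* is a deterministic traceless matrix $c$ of operator norm at most one. A *rotated letter* is $OcO^\intercal$ for such a $c$. A word is a nonempty product of letters, and it is *alternating* if the two kinds alternate. For any word $W$ of length $\ell$, Hölder's inequality gives

$$
|\partial_X\operatorname{tr}W|\le2\ell\sqrt d\,\|X\|_2,\qquad|\partial_Y\partial_X\operatorname{tr}W|\le4\ell^2\|X\|_2\|Y\|_2.\tag{12}
$$

By (10), each centered moment of $\operatorname{tr}W$ is therefore bounded uniformly in $d$.

The next lemma is a uniform version of asymptotic freeness [18] and real second order freeness [19]. We include the standard proof by integration by parts.

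**Lemma 5.** *(i) If $W$ is alternating of length $\ell$, then $|\langle\operatorname{tr}W\rangle|\le C_\ell$.*

*(ii) If $b,b'$ are symmetric fixed letters and $\Gamma,\Gamma'$ are antisymmetric rotated letters, then*

$$
\operatorname{Cov}\big(\operatorname{tr}(b\Gamma)^{2k},\operatorname{tr}(b'\Gamma')^{2l}\big)=4k\,\delta_{kl}\,[\varphi(bb')\varphi(\Gamma\Gamma')]^{2k}+O_{k,l}(1/d).
$$

*Proof.* (i) We use induction on $\ell$, the case $\ell=1$ being trivial. If $\ell\ge3$ is odd, the first and last letters are of the same kind. Multiply them using cyclicity, and split the product into a scalar and a traceless part. This leaves bounded multiples of alternating words of lengths $\ell-2$ and $\ell-1$.

If $\ell=2p$, write $W=b_1c_1\cdots b_pc_p=L_jc_jR_j$, where the $c_j$ are the rotated letters and $R_p=1$. Let $X$ run over $e_\mu e_\nu^\intercal-e_\nu e_\mu^\intercal$ with $\mu<\nu$. For every matrix $B$,

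$$
\sum_XXBX=B^\intercal-(\operatorname{tr}B)1,\qquad\sum_X\operatorname{tr}(XB)X=B^\intercal-B .
$$

Since $\partial_Xc_j=[X,c_j]$, it follows that

$$
\begin{aligned}
\sum_X\partial_X\operatorname{tr}(XW)=\sum_{j=1}^p\Big[&\operatorname{tr}(L_j^\intercal c_jR_j)-\operatorname{tr}((L_jc_j)^\intercal R_j)\\
&-\operatorname{tr}L_j\operatorname{tr}(c_jR_j)+\operatorname{tr}(L_jc_j)\operatorname{tr}R_j\Big]=:d\operatorname{tr}W+\mathcal R .
\end{aligned}
$$

The remainder $\mathcal R$ consists of single traces of words and of products of two traces of shorter alternating words. The induction hypothesis and the moment bounds give $\langle\mathcal R\rangle=O(d)$ and $\operatorname{Var}\mathcal R=O(1)$. The left side has mean zero, which proves (i).

(ii) Take $W=(b\Gamma)^{2k}$, $Z=(b'\Gamma')^{2l}$ and $F=\operatorname{tr}Z-\langle\operatorname{tr}Z\rangle$. Then $Z^\intercal=(\Gamma'b')^{2l}$ and $\partial_XF=2l\operatorname{tr}(X(Z^\intercal-Z))$. The identity $\sum_X\langle\partial_X[\operatorname{tr}(XW)F]\rangle=0$ becomes

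$$
d\operatorname{Cov}(\operatorname{tr}W,\operatorname{tr}Z)=4l\,\langle\operatorname{tr}WZ^\intercal-\operatorname{tr}WZ\rangle+O(1).
$$

The word $WZ$ is alternating and contributes $O(1)$. In $WZ^\intercal$, split the central product $\Gamma\Gamma'$ into its scalar and traceless parts. In the scalar term do the same with the new central product $bb'$, and continue outwards. Every resulting term is a bounded multiple of an alternating word, except for the scalar $[\varphi(bb')\varphi(\Gamma\Gamma')]^{2k}$, which occurs only when $k=l$. Part (i) finishes the proof. $\blacksquare$

*Coarse graining.*—For independent couplings the normal modes are not Haar distributed, and they depend very sensitively on $h$. Concentration inequalities for the couplings therefore do not directly control the $2^N$ eigenstates. We show instead that modes of nearby energy are almost Haar distributed among themselves, in the sense of relative entropy. The strategy is borrowed from the entropy method for local equilibrium [20], and the inverse squared gaps behind (14) below also appear in the eigenvector flow [21].

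Given positive integers $R$ and $Q$, write $\tau\sim\tau'$ if

$$
\sum_{i:\,\omega_i\in w}\tau_i=\sum_{i:\,\omega_i\in w}\tau_i'\quad\text{for every window } w=[l2^{-Q},(l+1)2^{-Q})\subset[0,R),\ l\in\mathbb Z .
$$

The following statement does not require independence.

**Proposition 6.** *For all $\epsilon>0$ and $I<\infty$ there are $R,Q,N_0$ with the following property. Let $N\ge N_0$, and let $h$ have density $\psi^2$ on the Euclidean space of real antisymmetric matrices with norm $\|\cdot\|_2$. Suppose that $\psi\in H^1$ and*

$$
\mathbb E\|h\|_2^2\le2N,\qquad4\int\|\nabla\psi\|_2^2\le2IN^3.\tag{13}
$$

*Then $\mathbb E\max_A\max_{\tau\sim\tau'}|S_A(\tau)-S_A(\tau')|\le\epsilon N$.*

*Proof.* **Step 1: choosing a scale.** Lebesgue measure is invariant under conjugation. It is therefore the image of a product measure $\nu(d\omega)\,dO$ under $(\omega,O)\mapsto O\Lambda O^\intercal$, where $dO$ is the Haar probability measure on $\mathrm O(d)$. Let $Z_{ii'}$ be the $2\times2$ blocks of $Z=O^\intercal(\nabla\psi)(O\Lambda O^\intercal)\,O$, and set

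$$
\mathcal E(\eta)=\int\nu(d\omega)\,dO\sum_{i,i':\,|\omega_i-\omega_{i'}|<\eta}(\omega_i-\omega_{i'})^2\,\|Z_{ii'}\|_2^2 .
$$

For every $t>0$ we have $\sum_{j\ge1:\,2^{-j}>t}4^jt^2\le4/3$. Hence

$$
\sum_{j=1}^Q4^j\,\mathcal E(2^{-j})\le\frac43\int\|\nabla\psi\|_2^2\le IN^3 .\tag{14}
$$

So there is a deterministic $\eta\in\{2^{-1},\dots,2^{-Q}\}$ with

$$
\mathcal E(\eta)\le\eta^2IN^3/Q .\tag{15}
$$

**Step 2: entropy inside the windows.** Divide $[0,R)$ into windows of width $\eta$, and put $\delta=R^{-3}$. Take $N$ so large that $\delta2^{-Q}N\ge2$. Call a window *full* if it contains at least $\delta\eta N$ of the $\omega_i$. Call a mode *exceptional* if it lies in no full window. At most $R\delta N$ exceptional modes lie below $R$, and $\mathbb E\sum_i\omega_i^2\le N$. The number $m$ of exceptional modes thus satisfies

$$
\mathbb E\,m\le2N/R^2.\tag{16}
$$

Identify $\mathbb R^{d}$ with $\mathbb C^N$ using $\bigoplus_iJ_1$. Let $\mathcal U_\omega\subset\mathrm{SO}(d)$ be the product, over the full windows, of the special unitary groups acting on the modes of each window. Its curvature is at least $\kappa=\delta\eta N/4$. If no window is full, the group is trivial and the quantities $\mathcal D$ and $\Xi$ below vanish.

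Let $dV$ be the Haar measure on $\mathcal U_\omega$. Give the triple $(\omega,O,V)$ the law

$$
\psi_{\omega,O}(V)^2\,dV\,dO\,\nu(d\omega),\qquad\psi_{\omega,O}(V)=\psi(OV\Lambda V^\intercal O^\intercal).
$$

By invariance of $dO$, the matrix $(OV)\Lambda(OV)^\intercal$ has the law of $h$, and we use it to realize $h$. Let $\mathcal D$ be the relative entropy, with respect to $dV$, of the conditional law of $V$ given $(\omega,O)$.

If $Y$ belongs to the Lie algebra of $\mathcal U_\omega$, its blocks commute with $J_1$, so

$$
[Y,\Lambda]_{ii'}=(\omega_{i'}-\omega_i)\,Y_{ii'}J_1 .
$$

These blocks vanish unless $i$ and $i'$ lie in the same full window. The derivative of $\psi_{\omega,O}$ along $Ve^{tY}$ is the inner product of $[Y,\Lambda]$ with $Z$, evaluated at $(\omega,OV)$. For $\psi\in H^1$ this chain rule holds for almost every $(\omega,O)$, by smooth approximation and Fubini's theorem. The Cauchy–Schwarz inequality and the invariance of $dO$ now give

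$$
\int|\nabla_V\psi_{\omega,O}|^2\,dV\,dO\,\nu(d\omega)\le\mathcal E(\eta).
$$

From the first inequality in (10) and from (15),

$$
\mathbb E\,\mathcal D=\int\operatorname{Ent}(\psi_{\omega,O}^2)\,dO\,\nu(d\omega)\le\frac2\kappa\,\mathcal E(\eta)\le\frac{8\eta IN^2}{\delta Q}.\tag{17}
$$

**Step 3: all eigenstates at once.** Fix $(\omega,O)$. By Lemma 4(i), each $S_A(\tau)$ is a $\sqrt{N/2}$-Lipschitz function of $V$. Let $\langle S_A(\tau)\rangle_V$ be its average under $dV$, and let

$$
\Xi=\max_{A,\tau}|S_A(\tau)-\langle S_A(\tau)\rangle_V|.
$$

Apply (11) conditionally on $(\omega,O)$, with $M\le4^N$. Jensen's inequality and (17) give

$$
\mathbb E\,\Xi\le\sqrt{\frac4{\delta\eta}\,(\mathbb E\,\mathcal D+3N)}\le N\sqrt{\frac{32I}{\delta^2Q}+\frac{12\cdot2^Q}{\delta N}}.\tag{18}
$$

Suppose that $\tau\sim\tau'$. Since dyadic windows are nested, $\tau$ and $\tau'$ have equal sums in each window of width $\eta$. Let $\tau''$ agree with $\tau$ on the exceptional modes and with $\tau'$ elsewhere. Then $\tau''$ arises from $\tau$ by permutations inside full windows. After multiplication by a phase in each window, such a permutation belongs to $\mathcal U_\omega$. Hence $\langle S_A(\tau)\rangle_V=\langle S_A(\tau'')\rangle_V$. Together with Lemma 4(ii), this gives

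$$
|S_A(\tau)-S_A(\tau')|\le2\Xi+N^{3/4}m^{1/4}.
$$

By (16) and (18), the mean of the right side is at most $\epsilon N$ if we choose first $R$, then $Q$, and then $N_0$ sufficiently large. $\blacksquare$

*Independent couplings.*—Proposition 6 allows us to rearrange the occupied modes inside each window. After this rearrangement, $\Gamma_\tau$ is a step function of $H=\mathrm ih$ with a bounded number of jumps, and such a function is insensitive to individual eigenvectors.

To treat these states, we need the asymptotic freeness of Wigner and diagonal matrices [18] to hold uniformly in $A$. We obtain this by the usual combination of Lindeberg replacement [22] and convex concentration [23].

**Lemma 7.** *Let $h$ be as in Theorem 1, fix integers $j_1,\dots,j_{2k}$, and put*

$$
F_A(h)=\operatorname{tr}\big(b_A\sin(j_1H)\cdots b_A\sin(j_{2k}H)\big).
$$

*Then $\mathbb E\max_A|F_A(h)|=o(N)$.*

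*Proof.* Each $\sin(jH)$ is a purely imaginary, traceless contraction, so $F_A$ is real. By Duhamel's formula, the $p$-th derivative of $F_A$ in a direction $X$ is an integral of traces with $p$ factors $X$, all other factors being contractions. Hölder's inequality gives

$$
\Big|\frac{d^p}{dt^p}F_A(h+tX)\Big|\le C\|X\|_p^p,\qquad p=1,2,3,\tag{19}
$$

where $C$ depends only on $j_1,\dots,j_{2k}$.

Truncate, center and rescale the $y_{\mu\nu}$. For any $\theta>0$ this produces bounded variables $\tilde y_{\mu\nu}$ of mean zero and variance one, with $\mathbb E(y_{\mu\nu}-\tilde y_{\mu\nu})^2\le\theta^2$. Since $\|X\|_1\le\sqrt d\,\|X\|_2$, the case $p=1$ of (19) gives $\mathbb E\max_A|F_A(h)-F_A(\tilde h)|\le C\theta d$. It therefore suffices to treat bounded couplings.

Replace the couplings one at a time by standard Gaussians. The first two moments agree, so by (19) with $p=3$ each replacement changes $\mathbb EF_A$ by $O(d^{-3/2})$. For Gaussian couplings $h$ has the same law as $OhO^\intercal$ with an independent Haar $O$, and Lemma 5(i) gives $\mathbb EF_A=O(1)$. For bounded couplings we thus have $\mathbb EF_A=O(\sqrt d)$, uniformly in $A$.

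As a function of the vector $y$, $F_A$ has gradient of norm $O(1)$ and Hessian of norm at most $2C/d$. It is therefore the difference of the convex functions $F_A+C|y|^2/d$ and $C|y|^2/d$. Both are $O(1)$-Lipschitz on the cube in which $y$ takes its values. Talagrand's inequality [24] says that a convex Lipschitz function of independent bounded variables has subgaussian deviations from its mean, with constants depending only on the Lipschitz constant and the bound. Since there are at most $2^N$ subsystems, $\mathbb E\max_A|F_A-\mathbb EF_A|=O(\sqrt N)$. $\blacksquare$

*Proof of Theorem 1.* The orthonormal coordinates of $h$ are $y_{\mu\nu}/\sqrt N$. There are fewer than $2N^2$ of them, and each has Fisher information $NI$. Also $\mathbb E\|h\|_2^2=d-1$. Hence (13) holds. Fix $\epsilon>0$ and take $R,Q$ from Proposition 6.

Given $\tau$, sort its signs inside each window of width $2^{-Q}$, and set all signs with $\omega_i\ge R$ equal to $+1$. The result $\tau'$ satisfies $\tau'\sim\tau$ and $\Gamma_{\tau'}=g(H)$ for some $g\in\mathcal G$. Here $\mathcal G$ is the class of odd step functions that take the values $\pm1$ away from zero and have at most $n_0=2^{Q+1}R$ jumps on $(0,\infty)$.

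We claim that, for each fixed $k$,

$$
\mathbb E\max_A\sup_{g\in\mathcal G}\big|\operatorname{tr}\,(b_A\,g(H))^{2k}\big|=o(N).\tag{20}
$$

Let $g_n$ be the $n$-th Fejér mean of the restriction of $g$ to $(-\pi,\pi)$. Then $|g_n|\le1$, and $g_n(x)=\sum_{j\le n}a_j\sin jx$ with $|a_j|\le2$. At points of $(-\pi,\pi)$ whose distance from the jumps and from $\pm\pi$ is at least $n^{-1/2}$, the tail bound for the Fejér kernel gives $|g-g_n|\le Cn^{-1/2}$.

Let $\zeta_N$ be the Kolmogorov distance between the eigenvalue distribution of $H$ and the semicircle law on $[-2,2]$. Wigner's theorem for Hermitian matrices with i.i.d. entries of finite variance [25, Theorem 2.5] gives $\mathbb E\zeta_N\to0$. Counting the eigenvalues at the remaining points, we find

$$
\|g(H)-g_n(H)\|_1\le C\,d\,n_0\,(n^{-1/2}+\zeta_N)\qquad\text{for all }g\in\mathcal G .
$$

Replacing $g$ by $g_n$ changes the trace in (20) by at most $2k$ times this quantity. After the replacement, the trace is a linear combination of $n^{2k}$ traces of the kind in Lemma 7, with coefficients at most $2^{2k}$ in modulus. Letting $N\to\infty$ and then $n\to\infty$ proves (20).

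By Proposition 3, every Gaussian state and every $K$ satisfy

$$
|S_A-N\bar s(f_A)|\le\sum_{k\le K}|T_k|+\frac N{4K}.
$$

With (20), this shows that the expected largest deviation among the sorted eigenstates is $o(N)$. By Proposition 6, the upper limit of the expectation in (2) is then at most $\epsilon$. Since $\epsilon$ was arbitrary, the theorem follows. $\blacksquare$

*Extreme eigenstates.*—For invariant couplings, (5) and Lemma 5(ii) point to the covariance (3). A central limit theorem would not suffice to locate the maximum of $2^N$ variables, so we use a quantitative comparison. It adapts the smoothed-maximum interpolation of [26], and its Wiener space version [27], to the heat flow on $\mathrm{SO}(d)$. In this section $\kappa=(N-1)/2$.

**Lemma 8.** *Let $F_1,\dots,F_M$ be smooth real functions on $\mathrm{SO}(d)$ with mean zero, such that $|\partial_XF_a|\le L\|X\|_2$ and $|\partial_Y\partial_XF_a|\le B\|X\|_2\|Y\|_2$. Let $G$ be a centered Gaussian vector whose covariances differ from those of $F$ by at most $\theta$. Then*

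$$
\big|\mathbb E\max_aF_a-\mathbb E\max_aG_a\big|\le2\Big[\big(\theta+8LB\kappa^{-3/2}\sqrt{\log2M}\big)\log M\Big]^{1/2}.
$$

*Proof.* For $\beta>0$ let $\Phi(x)=\beta^{-1}\log\sum_ae^{\beta x_a}$. Then $0\le\Phi-\max\le\beta^{-1}\log M$ and $\sum_{a,a'}|\partial_a\partial_{a'}\Phi|\le2\beta$.

Put $F^t=e^{t\Delta}F$ and $C^t_{aa'}=\nabla F_a^t\cdot\nabla F_{a'}^t$. Let $G^t$ be an independent centered Gaussian vector with covariance

$$
2\int_0^t\langle C^u\rangle\,du=\operatorname{Cov}F-\operatorname{Cov}F^t .
$$

Integration by parts on the group and the Gaussian heat equation give

$$
\frac d{dt}\mathbb E\,\Phi(F^t+G^t)=-\sum_{a,a'}\mathbb E\big[\partial_a\partial_{a'}\Phi(F^t+G^t)\,\big(C_{aa'}^t-\langle C_{aa'}^t\rangle\big)\big].
$$

The operators $\partial_X$ commute with $e^{t\Delta}$, so the bound on second derivatives also holds for $F^t$. By (10), $C_{aa'}^t$ is therefore Lipschitz with constant $2LBe^{-\kappa t}$. By (11) with $\mathcal D=0$,

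$$
\mathbb E\max_{a,a'}|C_{aa'}^t-\langle C_{aa'}^t\rangle|\le4LBe^{-\kappa t}\sqrt{\log(2M)/\kappa}.
$$

Integrating over $t$ gives $|\mathbb E\Phi(F)-\mathbb E\Phi(G^\infty)|\le8\beta LB\kappa^{-3/2}\sqrt{\log2M}$, where $G^\infty$ has the covariance of $F$. Gaussian interpolation between independent copies of $G^\infty$ and $G$ gives $|\mathbb E\Phi(G^\infty)-\mathbb E\Phi(G)|\le\beta\theta$. Add $\beta^{-1}\log M$ and optimize over $\beta$. $\blacksquare$

*Proof of Theorem 2.* By invariance, $O$ may be chosen Haar distributed on $\mathrm O(d)$. Multiplying $O$ on the right by $\operatorname{diag}(-1,1,\dots,1)$ only relabels the eigenstates, so we may take $O\in\mathrm{SO}(d)$. Multiplying on the left by the same matrix leaves each $S_A(\tau)$ unchanged, so its mean over $\mathrm{SO}(d)$ is still $\langle S_A\rangle_{\rm G}$.

By Lemma 4(i) and (10), we have $\mathbb P(|S_A(\tau)-\langle S_A\rangle_{\rm G}|\ge t)\le2e^{-t^2/4}$. Taking $t=3\sqrt N$ and summing over at most $4^N$ pairs $(\tau,A)$ proves (i).

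The function $\max_\tau S_A(\tau)$ has the same Lipschitz constant, so its fluctuations are of order one. In view of (1), the first limit in (4) follows once we show that

$$
N^{-1/2}\,\mathbb E\max_\tau\big(S_A(\tau)-\langle S_A\rangle_{\rm G}\big)\to\mathcal P(\xi_f).\tag{21}
$$

Fix $K$, and let $F_\tau$ be the sum $\sum_is_K(x_i)$ in the state $\tau$, minus its mean. By (9), Lemma 4(i) and (11), replacing the centered entropy by $F_\tau$ changes the left side of (21) by $O(K^{-1/2})$, uniformly in $N$.

Expand the polynomial as $s_K=\text{const}-2\sum_{k\le K}\gamma_k^Kt_{2k}$, and put $\gamma_k^K=0$ for $k>K$. These coefficients are continuous in the subsystem fraction. By (8), $F_\tau$ equals $-\sum_{k\le K}\gamma_k^KT_k$ up to a constant. Since $\varphi(b^2)=r$ and $\varphi(\Gamma_\tau\Gamma_{\tau'})=\tau\cdot\tau'/N$, Lemma 5(ii) gives, uniformly in $\tau$ and $\tau'$,

$$
\operatorname{Cov}(F_\tau,F_{\tau'})=\xi^K(\tau\cdot\tau'/N)+o(1),\qquad\xi^K(q)=\sum_{k\le K}4k(\gamma_k^K)^2(rq)^{2k}.
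$$

Here and below the coefficients are evaluated at the limiting fraction $f$. By (12), Lemma 8 applies with $L=O_K(\sqrt N)$, $B=O_K(1)$, $M=2^N$ and $\theta=o(1)$. Its error term is $o(\sqrt N)$, so $N^{-1/2}\mathbb E\max_\tau F_\tau\to\mathcal P(\xi^K)$.

It remains to let $K\to\infty$. With $x_+=2\sqrt r/(1+r)\le1$, we have $t_{2k}(x_+\cos\vartheta)=2r^k\cos2k\vartheta$. By (6),

$$
(s-s_K)(x_+\cos\vartheta)=\text{const}-4\sum_k(\gamma_k-\gamma_k^K)\,r^k\cos2k\vartheta .
$$

By (9), this function of $\vartheta$ is Lipschitz with constant $1/(2\sqrt K)$. Parseval's identity for its derivative gives

$$
\sum_k4k\,r^{2k}(\gamma_k-\gamma_k^K)^2\le\frac1{32K}.
$$

Now $\xi_f(q)=\sum_k4k\gamma_k^2(rq)^{2k}$. Build the Gaussian fields for $\xi_f$ and $\xi^K$ from the same independent fields of covariances $q^{2k}$, with coefficients $2\sqrt k\,r^k\gamma_k$ and $2\sqrt k\,r^k\gamma_k^K$. Their difference has variance at most $1/(32K)$. Hence $\mathcal P(\xi^K)\to\mathcal P(\xi_f)$, which proves (21). The same argument applied to $-S_A(\tau)$ gives the minimum. $\blacksquare$

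The constant can be located quite precisely. Let $\mathcal P_*=\mathcal P(q^2/2)>0$ be the Sherrington–Kirkpatrick constant. Since $0\le1-q^{2k}\le k(1-q^2)$, the Sudakov–Fernique inequality gives

$$
\mathcal P_*\sqrt{\xi_f''(0)}\le\mathcal P(\xi_f)\le\mathcal P_*\sqrt{\xi_f'(1)} .
$$

In particular $\mathcal P(\xi_f)>0$. At $f=1/2$ we have $\xi_f''(0)=1/18$ and $\xi_f'(1)=(\pi^2-8)/32$. With the numerical value $\mathcal P_*\approx0.7632$ [28], the constant lies between $0.179$ and $0.185$. Independent Gaussian entropies of the same variance would give about $0.199$.

*Discussion.*—The leading term of the average computed in [5] holds for each eigenstate of the Hamiltonians in Theorems 1 and 2. The proofs give four more specific conclusions.

(a) The curve $N\bar s(f)$ is the constant term of the identity (5), which involves no ensemble. It appears whenever each trace $T_k$ is $o(N)$. This gives a general reason for the universality observed in [4] and raised as a question in [5].

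(b) Under (13) alone, the leading order of the entropy depends on an eigenstate only through its coarse-grained occupation numbers. After rescaling, this covers any deterministic $h_0$ with $\|h_0\|_2^2=O(N)$ perturbed by a fixed nonzero multiple of the matrix in Theorem 1. The entropy of such a model need not follow the Page curve.

(c) For invariant couplings a single eigenstate fluctuates on a scale of order one [5], while the range over all eigenstates has width of order $\sqrt N$. The order of the bound in Theorem 2(i) is therefore optimal.

(d) The limiting variance of [5] is the single value $\xi_f(1)$. The extremes are governed by the function $\xi_f$, which also records the correlations between eigenstates of the same Hamiltonian.

Theorem 1 gives no rate of convergence, and its proof uses the density of the couplings in an essential way. We have not proved (2) for discrete couplings such as random signs, nor (4) without invariance. Both would require control of the normal modes beyond the entropy bound (17).

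---

**References**

[1] D. N. Page, Phys. Rev. Lett. **71**, 1291 (1993).

[2] C. Liu, X. Chen and L. Balents, Phys. Rev. B **97**, 245126 (2018).

[3] P. Łydżba, M. Rigol and L. Vidmar, Phys. Rev. Lett. **125**, 180604 (2020).

[4] P. Łydżba, M. Rigol and L. Vidmar, Phys. Rev. B **103**, 104206 (2021).

[5] E. Bianchi, L. Hackl and M. Kieburg, *The Page curve for fermionic Gaussian states*, Phys. Rev. B **103**, L241118 (2021), arXiv:2103.05416.

[6] Y. Huang and L. Wei, *Entropy fluctuation formulas of fermionic Gaussian states*, arXiv:2211.16709.

[7] E. Bianchi, L. Hackl, M. Kieburg, M. Rigol and L. Vidmar, *Volume-law entanglement entropy of typical pure quantum states*, arXiv:2112.06959.

[8] Y. Liu, J. Kudler-Flam and K. Kawabata, *Symmetry classification of typical quantum entanglement*, arXiv:2301.07778.

[9] L. Hackl, M. Kieburg and J. Maldonado, *Average mutual information for random fermionic Gaussian quantum states*, arXiv:2412.20244.

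[10] X.-H. Yu, Z. Gong and J. I. Cirac, *Free-fermion Page curve: canonical typicality and dynamical emergence*, arXiv:2209.08871.

[11] L. Pastur and V. Slavin, Entropy **26**, 564 (2024).

[12] P. Łydżba, M. Mierzejewski, M. Rigol and L. Vidmar, Phys. Rev. Lett. **131**, 060401 (2023).

[13] A. Auffinger and W.-K. Chen, *Parisi formula for the ground state energy in the mixed p-spin model*, Ann. Probab. **45**, 4617 (2017), Theorem 1.

[14] P. R. Halmos, Trans. Amer. Math. Soc. **144**, 381 (1969).

[15] K. Johansson, Duke Math. J. **91**, 151 (1998).

[16] G. W. Anderson, A. Guionnet and O. Zeitouni, *An Introduction to Random Matrices* (Cambridge University Press, 2010), Section 4.4 and Appendix F.

[17] D. Bakry, I. Gentil and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators* (Springer, 2014), Chapters 3 and 5.

[18] D. Voiculescu, Invent. Math. **104**, 201 (1991); K. Dykema, J. Funct. Anal. **112**, 31 (1993).

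[19] J. A. Mingo and M. Popa, J. Math. Phys. **54**, 051701 (2013).

[20] M. Z. Guo, G. C. Papanicolaou and S. R. S. Varadhan, Commun. Math. Phys. **118**, 31 (1988).

[21] P. Bourgade and H.-T. Yau, Commun. Math. Phys. **350**, 231 (2017).

[22] S. Chatterjee, Ann. Probab. **34**, 2061 (2006).

[23] A. Guionnet and O. Zeitouni, Electron. Commun. Probab. **5**, 119 (2000); M. Meckes and S. Szarek, Proc. Amer. Math. Soc. **140**, 1803 (2012).

[24] M. Talagrand, Ann. Probab. **24**, 1 (1996).

[25] Z. Bai and J. W. Silverstein, *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. (Springer, 2010).

[26] S. Chatterjee, *An error bound in the Sudakov–Fernique inequality*, arXiv:math/0510424; V. Chernozhukov, D. Chetverikov and K. Kato, *Comparison and anti-concentration bounds for maxima of Gaussian random vectors*, arXiv:1301.4807.

[27] I. Nourdin, G. Peccati and F. Viens, *Comparison inequalities on Wiener space*, arXiv:1306.2430.

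[28] A. Crisanti and T. Rizzo, Phys. Rev. E **65**, 046137 (2002).
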